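# Risk assessment for arbitrary scenario decisions: when the design data suffice

Claude

*Autonomous unpublished manuscript*

**Abstract** For non-degenerate scenario programs, Garatti and Campi proved that the number of support constraints locates the risk of the solution from both sides, so that no scenario has to be reserved for testing. We ask whether any statistic can do this for a decision rule with no structure at all. The answer is positive under two conditions on the data. The distribution of a scenario must have bounded relative entropy from a known reference, and the sample must be amplifiable, that is, it can be made to pass for a slightly longer one. An explicit procedure then estimates the risk of the very decision computed from the whole sample, for every rule. For scenarios of $b$ bits with an arbitrary distribution, at a fixed small tolerance and failure probability, the number of scenarios needed is of order $b^2$ if the sample size is Poisson. It is $2^{b/2}$, up to a factor of order $b$, if the sample size is fixed. For binary classification with a known input distribution, a fixed sample size $n$ and label noise at least $\gamma/2$ at every input, the error of every learning algorithm can be estimated, uniformly over input spaces, if and only if $\gamma n\to\infty$. The lower bounds for $b$-bit scenarios already hold for degenerate linear scenario programs of large dimension. The results are statistical, and the procedure need not be computationally efficient.

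**Keywords** Data-driven optimization · Scenario approach · Degeneracy · Risk estimation · Sample amplification

**Mathematics Subject Classification** 90C15 · 62C20 · 68Q32

## 1 Introduction

A scenario program replaces an uncertain constraint with finitely many observed instances of it:

$$
\min_{x\in\mathcal X}\ c^Tx\qquad\text{subject to}\quad x\in\bigcap_{i=1}^N\mathcal X_{\delta_i}. \tag{1}
$$

The scenarios $\delta_1,\delta_2,\dots$ are independent draws from an unknown probability $\mathbb P$ on a set $\Delta$. Solving (1) is one of many ways to turn the data $S=(\delta_1,\dots,\delta_N)$ into a decision. One may also minimize an average cost, discard constraints, stop an integer solver early, or train a neural network.

To cover all of these, we call any map $M$ from data sets to a set $\mathcal Z$ of decisions a *rule*. The sample size $N$ is either fixed, or random and independent of the scenarios. All maps are assumed measurable. If a rule is randomized, its seed is counted as part of $S$.

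**Definition 1** (*risk*) Let $\ell:\mathcal Z\times\Delta\to[0,1]$ be a loss. For a probability $\mu$ on $\Delta$, put $V_\mu(z)=\int\ell(z,\delta)\,\mu(\mathrm d\delta)$. The *risk* of $z$ is $V(z)=V_{\mathbb P}(z)$. □

For (1), the loss is the indicator of $x\notin\mathcal X_\delta$, and the risk is the probability of constraint violation.

### 1.1 Judging a decision by the data that produced it

The user needs the number $V(M(S))$. The empirical loss is of little help, since for (1) it is always zero. Withholding scenarios gives a reliable estimate, but of the risk of a different decision, and for an unstable rule the two risks may be unrelated. This paper studies the following question:

*When can $V(M(S))$ be estimated from $S$, from above and from below, whatever the rule $M$ is?*

### 1.2 Earlier results and the contribution of this paper

For convex programs, [6] bounds the risk in terms of the number of variables. In [7] that number is replaced by the *complexity* $s_N^*$, the number of constraints whose removal changes the solution.

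Garatti and Campi [11] then proved that the risk is close to $s_N^*/N$ with high confidence, for every $\Delta$ and $\mathbb P$. Their theorem covers permutation-invariant rules with two properties:

- Added scenarios change the decision exactly when one of them is violated.
- The support scenarios alone reproduce the decision (*non-degeneracy*).

The upper bound was later freed from non-degeneracy [8,12], and Calafiore [5] has found its exact form for optimization rules. The lower bound in [8] still needs structural conditions of a similar kind. For general rules the known results are negative: Gastpar et al. [13,14] exhibit learning algorithms whose risk cannot be estimated from a training sample of a given size.

We show that this obstruction is fragile. Theorem 1 gives a two-sided estimate for every rule, under two assumptions on the data: a bound $h$ on the relative entropy of $\mathbb P$ from a known reference, and a bound $\tau$ on the total variation error incurred in simulating one more scenario. At any fixed tolerance, the failure probability tends to zero with $(h+2)\tau$.

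The consequences are easiest to state for $\Delta=\{0,1\}^b$ with no restriction on $\mathbb P$. At a fixed small tolerance and failure probability, Theorem 2 gives the following thresholds.

| Sample size $N$ | Order of $n$ needed to assess every rule |
|---|---|
| uniform on $\{1,\dots,n\}$ | $b$ |
| Poisson with mean $n$ | $b^2$ |
| equal to $n$ | between $2^{b/2}$ and $b\,2^{b/2}$ |

For comparison, learning $\mathbb P$ in total variation takes order $2^b$ scenarios. A Poisson sample size arises when cases arrive as a Poisson stream and are collected over a fixed period. In most statistical problems it is interchangeable with a fixed size, whereas here the two differ exponentially.

Noise in the data can play the part of a random sample size. Theorem 3 treats a fixed number of scenarios, each made of a context with known law and a noisy outcome with finitely many values. Its bound does not depend on the context space.

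The lower bounds in the table hold for linear programs of the form (1), with exponentially many variables. Hence, on an unrestricted $\Delta$, non-degeneracy cannot be dropped from [11] by replacing the complexity with any other statistic.

### 1.3 Structure of the paper

Section 2 relates the approach to other methods. Section 3 presents the procedure and the main theorem, and Sect. 4 illustrates them. Section 5 gives the applications together with lower bounds. The proofs are collected in Sect. 6, and Sect. 7 concludes.

## 2 Comparison with other methods

Existing methods that avoid a test set restrict either the rule or the decisions. Uniform convergence needs a small class of decisions. Guarantees for cross-validation rest on stability [4,17]. Progressive validation [3] allows any rule, but it estimates the average risk of a sequence of earlier decisions. Adaptive data analysis [9] limits the access of the analyst to the data. An ambiguity set that determines the risks of all conceivable decisions amounts to learning $\mathbb P$ in total variation.

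We instead build a model of $\mathbb P$ that may be wrong about many decisions and is likely to be right about the one that the rule makes. Several ingredients are borrowed.

- The correction step is the multiplicative update used by Hardt and Rothblum [15], followed by an entropic projection as in [16].
- Sample amplification, and its implementation by shuffling artificial points into the data, are due to Axelrod et al. [1,2].
- A Bayesian counterpart of our use of a random sample size is the pinning lemma [18], by which a random number of observations removes most posterior correlations. For a uniform sample size, our upper bound is also close to a mistake bound in online learning.
- Linear codes were used in [10,13] to produce data that leave a risk undetermined. Our lower bounds build on that device.

What is new is the use of amplification to convert a bound on the number of corrections into a guarantee for the single decision $M(S)$, together with the thresholds that follow.

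Where [11] applies, it remains far stronger. Its failure probability is exponentially small, and it needs no reference distribution. Section 5 shows that neither feature extends to general rules.

## 3 Main result and its use

We write $\mathbb P_S$ for the law of the data and $d_{TV}$ for the largest difference between the probabilities that two laws give to an event.

**Assumption 1** (*reference*) A probability $\mathbb Q$ on $\Delta$ is known, and $\mathrm{KL}(\mathbb P\|\mathbb Q)\le h$. □

If $\Delta$ is finite, this holds for every $\mathbb P$, with $\mathbb Q$ uniform and $h=\ln|\Delta|$.

**Assumption 2** (*amplification at rate $\tau$*) For each $k\ge1$, a randomized map $\Gamma_k$ is known that takes $S$ to a pair $(S',D)$, where $S'$ is a data set and $D\in\Delta^k$, and

$$
d_{TV}\big(\text{law of }\Gamma_k(S),\ \mathbb P_S\otimes\mathbb P^k\big)\le k\tau .\qquad\square
$$

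Thus $D$ looks like an independent test set for $S'$. It is not a test set for $S$, and the risk of $M(S')$ may be far from that of $M(S)$. The purpose of the procedure is to bridge this gap.

A *model* is a probability with a bounded density with respect to $\mathbb Q$. For later use we let the rule consult a model and return several decisions, so that $M(S,\mu)=(z_1,\dots,z_r)$. An ordinary rule ignores $\mu$ and has $r=1$. Fix a tolerance $\epsilon\in(0,1]$ and integers $k,T\ge1$.

**Correction of a model.** Take a model $\mu$ with density $g$, decisions $z_1,\dots,z_r$ and a batch $D$ of $k$ scenarios. Compute

$$
\hat e_j=\frac1k\sum_{\delta\in D}\ell(z_j,\delta)-V_\mu(z_j),\qquad j=1,\dots,r .
$$

If $|\hat e_j|\le3\epsilon/4$ for all $j$, return $\mu$. Otherwise take the first $j$ for which this fails, let $\sigma$ be the sign of $\hat e_j$, and return the model with density

$$
g^+=\max\big\{0,\ \lambda(1+g)\,e^{\sigma\epsilon\,\ell(z_j,\cdot)}-1\big\}. \tag{2}
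$$

Here $\lambda>0$ is the unique number for which $\int g^+\,\mathrm d\mathbb Q=1$.

**Recursion.** Put $\mu_0(S)=\mathbb Q$. To compute $\mu_{t+1}(S)$, use fresh randomness as follows.

1. Draw $(S',D)=\Gamma_k(S)$.
2. Compute $\mu=\mu_t(S')$ and the decisions $M(S',\mu)$.
3. Return the correction of $\mu$ for these decisions and the batch $D$.

**Output.** Draw $t$ uniformly from $\{0,\dots,T-1\}$ and put $\hat\mu=\mu_t(S)$.

Define $\psi(u)=u\ln(e/u)$ for $0<u\le1$, and $\psi(u)=1$ for $u>1$.

**Theorem 1** *Under Assumptions 1 and 2, for every loss and every rule, the decisions $(z_1,\dots,z_r)=M(S,\hat\mu)$ satisfy*

$$
\Pr\Big\{\max_{j\le r}|V(z_j)-V_{\hat\mu}(z_j)|>\epsilon\Big\}\le\frac{4(h+2)}{\epsilon^2}\Big(k\tau+\frac1T\Big)+\frac{12r}{\epsilon}\,e^{-k\epsilon^2/8}. \tag{3}
$$

*The probability is over the data, including their number, and over the randomness of the procedure. For $r=1$ and $\tau>0$, one can choose $k$ and $T$, depending only on $\epsilon,h,\tau$, so that the right-hand side is at most*

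$$
45\,\epsilon^{-4}\,\psi\big((h+2)\tau\big) \tag{4}
$$

*whenever $(h+2)\tau\le1$. For larger $(h+2)\tau$, (4) bounds the probability trivially.*

*Proof* See Sect. 6.1. □

For an ordinary rule, the decision being assessed is exactly $M(S)$. It is computed from all the scenarios, and it is neither perturbed nor averaged.

### 3.1 Data that can be amplified

Let $\chi^2(\mathbb R\|\mathbb P)$ denote the variance of $\mathrm d\mathbb R/\mathrm d\mathbb P$ under $\mathbb P$, for a probability $\mathbb R\ll\mathbb P$.

**Proposition 1** *Assumption 2 holds in each of the following cases.*

1. *$N$ is uniform on $\{1,\dots,n\}$, and $\tau=1/n$.*
2. *$N$ is Poisson with mean $n$, and $\tau=1/(2\sqrt n)$.*
3. *$N=n$, a probability $\mathbb R$ with $\chi^2(\mathbb R\|\mathbb P)\le\kappa$ is known, and $\tau=\frac12\sqrt{\kappa/n}$.*
4. *$N=n\ge2$, $\Delta$ is finite, and $\tau=\sqrt{|\Delta|}/n$.*

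*Proof* See Sect. 6.2. □

Cases 3 and 4 are versions of results in [1,2]. In cases 1 and 2, $\Gamma_k$ simply detaches the last $k$ scenarios. The procedure then runs the rule on a sequence of prefixes of the data and corrects the model on the block that follows each prefix.

### 3.2 Practical and computational aspects

Because the rule may consult the model, Theorem 1 also gives a way to design for a prescribed risk level $\alpha$. Let $z_2,\dots,z_r$ be any benchmark decisions computed from $S$, for instance the solutions of the relaxed program in [11] for several penalties. Let $z_1$ minimize the cost over $\{z:V_{\hat\mu}(z)\le\alpha\}$, assuming that a minimizer exists.

Outside the event in (3), we have $V(z_1)\le\alpha+\epsilon$, and $z_1$ costs no more than any benchmark whose true risk is at most $\alpha-\epsilon$. The selection step must be included in the rule that is rerun in the recursion.

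The procedure calls the rule fewer than $T$ additional times. For a target failure probability $\beta$, it is enough to take $T$ of order $(h+2)/(\epsilon^2\beta)$, whatever the sample size. The procedure also needs integrals with respect to $\mathbb Q$, which may be expensive on a large $\Delta$. We make no claim of computational efficiency.

## 4 An example

Let $\varphi:\Delta\to\{0,1\}$ satisfy $\mathbb P\{\varphi=1\}=0.1$ and $\mathbb Q\{\varphi=1\}=0.5$. Suppose that the observed scenarios have negligible total probability. Consider the decision that accepts every observed scenario and rejects any other $\delta$ exactly when $\varphi(\delta)$ equals the parity of $N$.

Its risk is about $0.1$ for odd $N$ and about $0.9$ for even $N$. The empirical risk is zero, and every scenario is of support. The leave-one-out estimate is about $0.9$ for odd $N$ and $0.1$ for even $N$, which is the reverse of the truth.

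The procedure of Sect. 3 also reruns the rule, but it uses the reruns to learn about $\mathbb P$. A correction at either parity moves $\mu\{\varphi=1\}$ towards $0.1$, and the resulting model is right at both parities.

A harder rule could return an unrelated decision at every rerun. The proof shows that this does not defeat the procedure. Whatever the decisions are, each detected error uses up a fixed part of the entropy budget $h+2$, so errors cannot be frequent. Amplification then ensures that the actual run is statistically much like a rerun.

## 5 How many scenarios are needed

An *estimator* $\hat V$ is any function of the data, possibly randomized, and it may be tailored to the rule. For a law of $N$ and a class $\mathcal P$ of probabilities on $\Delta$, define

$$
\beta^*(\epsilon)=\sup_{M,\ell}\ \inf_{\hat V}\ \sup_{\mathbb P\in\mathcal P}\ \Pr\big\{|\hat V(S)-V(M(S))|>\epsilon\big\},
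$$

where $M$ ranges over ordinary rules. Throughout this section $0<\epsilon\le1/20$, and $c_0,c_1$ are positive absolute constants.

### 5.1 Application no. 1: scenarios with a finite description

**Theorem 2** *Let $\Delta=\{0,1\}^b$ and let $\mathcal P$ contain all probabilities on $\Delta$.*

(a) *If $N$ is uniform on $\{1,\dots,n\}$, with $n\ge16$ and $b\ge5\log_2n$, then*

$$
c_0\,\psi(b/n)\le\beta^*(\epsilon)\le c_1\epsilon^{-4}\,\psi(b/n).
$$

(b) *If $N$ is Poisson with mean $n\ge16$, and $b\ge5\log_2n$, then*

$$
c_0\,\psi(b/\sqrt n)\le\beta^*(\epsilon)\le c_1\epsilon^{-4}\,\psi(b/\sqrt n).
$$

(c) *If $N=n\ge2$ and $2^b\ge\max\{2048,16n\}$, then*

$$
c_0\,\psi(2^{b/2}/n)\le\beta^*(\epsilon)\le c_1\epsilon^{-4}\,\psi(b\,2^{b/2}/n).
$$

*The upper bounds hold for all $b\ge1$ and $n\ge2$. Each lower bound holds for the violation probability of a linear program (1) with a unique solution and one inequality per scenario.*

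*Proof* See Sect. 6.3. □

At a fixed tolerance, (a) and (b) determine the best failure probability up to a constant factor, logarithm included. In (c), a gap of a factor $b$ remains.

The guarantees in (a) and (b) are averages over $N$, and (c) shows that they cannot hold conditionally on every value of $N$. Case (a) also has a reading without a random size. If the decision is recomputed after each of $n$ arrivals, the expected number of times that its risk is misjudged is $O(\epsilon^{-4}b\ln n)$.

### 5.2 Application no. 2: noisy outcomes in arbitrary contexts

Let $\delta=(a,y)$, where the context $a$ has a known law on an arbitrary space and the outcome $y$ lies in a finite set $\mathcal Y$. This models situations in which contexts are plentiful and outcomes are scarce. For $0<\gamma\le1$, let $\mathcal P_\gamma$ consist of the laws under which every outcome has conditional probability at least $\gamma/|\mathcal Y|$ in every context. The dependence of the outcome on the context is otherwise unrestricted.

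**Theorem 3** *Let $N=n$ be fixed and $\mathcal P=\mathcal P_\gamma$. Then*

$$
\beta^*(\epsilon)\le45\,\epsilon^{-4}\,\psi\!\left(\frac{2+\ln|\mathcal Y|}{2\sqrt{\gamma n}}\right).
$$

*Conversely, let $|\mathcal Y|=2$ and $\gamma\le1/2$, and let the context be uniform on a finite set of at least $4n^2$ points. Then $\beta^*(\epsilon)\ge e^{-\gamma n}/32$, already for the misclassification loss.*

*Proof* See Sect. 6.4. □

Hence, with known input distribution, the error of every binary classification algorithm can be estimated uniformly over input spaces exactly when $\gamma n\to\infty$. No assumption is made on capacity, stability or training error.

Continuous outcomes are covered by Theorem 1 in the same way. Suppose $y=m(a)+\xi$, where $\xi$ is independent standard Gaussian noise and $m$ is unknown with $|m|\le m_0$. Let $\mathbb Q=\mathbb R$ be the law corresponding to $m=0$. Then one can take $h=m_0^2/2$ and $\kappa=e^{m_0^2}-1$.

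### 5.3 The dependence on the tolerance

A test set needs order $\epsilon^{-2}$ scenarios, whereas (4) contains $\epsilon^{-4}$. The fourth power cannot be lowered in Theorem 1.

**Theorem 4** *For every $h\ge1$ and $\epsilon\le1/20$ there are a finite $\Delta$ and a probability $\mathbb Q$ with the following property. If $N$ is uniform on $\{1,\dots,n\}$ and $\mathcal P=\{\mathbb P:\mathrm{KL}(\mathbb P\|\mathbb Q)\le h\}$, then*

$$
\beta^*(\epsilon)\ge c_0\min\{1,\ h/(\epsilon^4n)\}.
$$

*Proof* See Sect. 6.5. □

In this setting (4) is therefore optimal in $h$, $n$ and $\epsilon$ jointly, up to its logarithm. We do not claim that the exponent four is optimal in the settings of Theorems 2 and 3.

## 6 Proofs

We use Hoeffding's lemma, Hoeffding's inequality and the Efron–Stein inequality in their standard forms [19].

### 6.1 Proof of Theorem 1

All integrals in this subsection are with respect to $\mathbb Q$. Put $p=1+\mathrm d\mathbb P/\mathrm d\mathbb Q$. For a function $q$ that is bounded above and away from zero and has $\int q=2$, define

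$$
\Phi(q)=\int p\ln\frac pq .
$$

Since $\int p=2$, we have $\Phi(q)\ge0$. For a model $\mu$ with density $g$, write $\Phi(\mu)=\Phi(1+g)$.

Convexity of $x\ln x$ gives $\int p\ln p\le2\ln2+\mathrm{KL}(\mathbb P\|\mathbb Q)$. As $1+g\ge1$, it follows that

$$
0\le\Phi(\mu)\le H:=h+2\qquad\text{for every model }\mu. \tag{5}
$$

This uniform bound is the reason for the shift by one in (2).

**Lemma 1** *If $\mu^+$ is obtained from $\mu$ by (2), and $e_j=V(z_j)-V_\mu(z_j)$, then*

$$
\Phi(\mu^+)-\Phi(\mu)\le-\epsilon\sigma e_j+\epsilon^2/4 .
$$

*Proof* Put $f=\ell(z_j,\cdot)$ and $q=1+g$, and define

$$
Z=\tfrac12\int qe^{\sigma\epsilon f},\qquad q'=qe^{\sigma\epsilon f}/Z .
$$

Then $\int q'=2$. Hoeffding's lemma for the probability with density $q/2$ gives $\ln Z\le\frac12\sigma\epsilon\int qf+\epsilon^2/8$. Since $\int(p-q)f=e_j$, we obtain

$$
\Phi(q')-\Phi(q)=-\sigma\epsilon\int pf+2\ln Z\le-\epsilon\sigma e_j+\epsilon^2/4 .
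$$

By (2), $q^+:=1+g^+=\max\{1,\theta q'\}$ with $\theta=\lambda Z$, and $\int q^+=2$. The function $w=\ln(q^+/(\theta q'))$ is nonnegative, and it is positive only where $q^+=1\le p$. Therefore

$$
\Phi(q')-\Phi(q^+)=2\ln\theta+\int pw\ \ge\ 2\ln\theta+\int q^+w=\int q^+\ln\frac{q^+}{q'}\ \ge\ 0 .
$$

Combining the two estimates proves the lemma. □

For $S$ with law $\mathbb P_S$, put $\phi_t=\mathbb E\,\Phi(\mu_t(S))$. Let $\beta_t$ be the probability that $\mu_t(S)$ misjudges the risk of one of the decisions $M(S,\mu_t(S))$ by more than $\epsilon$.

*An ideal step.* Suppose first that $(S',D)$ has law exactly $\mathbb P_S\otimes\mathbb P^k$. Let $\mu=\mu_t(S')$, let $(z_1,\dots,z_r)=M(S',\mu)$, and let $\mu^+$ be the result of the correction. Define $e_j$ as in Lemma 1 for every $j$.

Then $\mathbb E\,\Phi(\mu)=\phi_t$, and the event $F=\{\max_j|e_j|>\epsilon\}$ has probability $\beta_t$. The batch $D$ is independent of $(S',\mu)$. By Hoeffding's inequality, the event $E=\{\max_j|\hat e_j-e_j|>\epsilon/4\}$ has probability at most $\alpha:=2re^{-k\epsilon^2/8}$.

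Outside $E$, any application of (2) has $\sigma e_j>\epsilon/2$, so it lowers $\Phi$ by at least $\epsilon^2/4$. On $F\setminus E$, formula (2) is indeed applied. On $E$, Lemma 1 shows that $\Phi$ rises by at most $\epsilon+\epsilon^2/4$. In all cases,

$$
\Phi(\mu^+)-\Phi(\mu)\le-\frac{\epsilon^2}4\,\mathbf 1_F+\frac{3\epsilon}2\,\mathbf 1_E .
$$

Under the ideal law, it follows that

$$
\mathbb E\,\Phi(\mu^+)\le\phi_t-\frac{\epsilon^2}4\beta_t+\frac{3\epsilon}2\alpha. \tag{6}
$$

*The actual step.* By (5), the conditional expectation of $\Phi(\mu^+)$ given $(S',D)$ is a fixed function of $(S',D)$ with values in $[0,H]$. Replacing the ideal law by the law of $\Gamma_k(S)$ thus changes its mean by at most $Hk\tau$. Under the latter law, $\mu^+$ is $\mu_{t+1}(S)$. So (6) yields

$$
\beta_t\le\frac4{\epsilon^2}\big(\phi_t-\phi_{t+1}+Hk\tau\big)+\frac{6\alpha}\epsilon .
$$

Average over $t=0,\dots,T-1$. The differences telescope, and $\phi_0-\phi_T\le H$. This gives (3).

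For (4), let $u=H\tau\le1$. Take $k=\lceil8\epsilon^{-2}\ln(e/u)\rceil$ and $T=\lceil1/\tau\rceil$. Then $k+1\le10\epsilon^{-2}\ln(e/u)$, and the right-hand side of (3) is at most

$$
\frac{4u(k+1)}{\epsilon^2}+\frac{12u}{e\,\epsilon}\le45\,\epsilon^{-4}\psi(u).\qquad\square
$$

### 6.2 Proof of Proposition 1

If the rule has a seed, $\Gamma_k$ draws a new one for $S'$. This does not affect the estimates below.

*Cases 1 and 2.* Let $D$ be the last $k$ scenarios and $S'$ the others, with an arbitrary output if $N<k$. Applied to a sample of size $N+k$, this map produces exactly $\mathbb P_S\otimes\mathbb P^k$. Its error is therefore at most

$$
d_{TV}(N,N+k)\le k\,d_{TV}(N,N+1).
$$

The last distance is $1/n$ in the uniform case. In the Poisson case it is $\frac12\mathbb E|N/n-1|\le1/(2\sqrt n)$.

*Case 3.* Insert one draw from $\mathbb R$ at a uniformly random position in a list with law $\mathbb P^m$. With $\rho=\mathrm d\mathbb R/\mathrm d\mathbb P$, the new list has density $\frac1{m+1}\sum_i\rho(\delta_i)$ with respect to $\mathbb P^{m+1}$. By the Cauchy–Schwarz inequality, its distance from $\mathbb P^{m+1}$ is at most

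$$
\tfrac12\sqrt{\chi^2(\mathbb R\|\mathbb P)/(m+1)}. \tag{7}
$$

Make $k$ successive insertions, and then detach the last $k$ entries. Randomized maps do not increase $d_{TV}$, so the errors of the insertions add up to at most $\frac k2\sqrt{\kappa/n}$.

*Case 4.* Let $\mathbb R$ be the empirical law of the first $n_1=\lfloor n/2\rfloor$ scenarios. Then $\mathbb E\,\chi^2(\mathbb R\|\mathbb P)\le|\Delta|/n_1$. Leave these scenarios in place, make $k$ insertions among the others, and detach the last $k$ entries.

Apply (7) conditionally on the first $n_1$ scenarios, and then use Jensen's inequality. Since $n_1(n-n_1+1)\ge n^2/4$, the error is at most

$$
\frac k2\sqrt{\frac{|\Delta|}{n_1(n-n_1+1)}}\le\frac{k\sqrt{|\Delta|}}n .\qquad\square
$$

### 6.3 Proof of Theorem 2

The function $\psi$ is nondecreasing and concave, so $\psi(Cu)\le C\psi(u)$ for $C\ge1$. With $\mathbb Q$ uniform we have $h+2\le3b$. The upper bounds now follow from (4) and Proposition 1.

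All our lower bounds use the following observation. Draw $\mathbb P$ from a prior, and let $H_0,H_1$ be two events. For each value $s$ of the data in some set, let $K_0(s),K_1(s)$ be sets of real numbers at distance more than $2\epsilon$. No number is within $\epsilon$ of both sets. Hence every estimator fails with probability at least

$$
\sum_s\ \min_{i=0,1}\ \Pr\{S=s,\ H_i,\ V(M(s))\in K_i(s)\} \tag{8}
$$

under the prior, and therefore also for some $\mathbb P$ in its support.

**Lemma 2** *Let $W$ be a set of $m$ consecutive positive integers and let $B\ge1$. Let $\mathcal A$ be a set of $A\ge\max\{512,4\max W\}$ elements, and let $\Delta=\mathcal A\times\{0,1\}^{B+1}$. Suppose that the number of distinct values among $N$ uniform draws from $\mathcal A$ lies in $W$ with probability at least $1/2$.*

*Then there is a linear program (1), with a unique solution and one inequality per scenario, for which every estimator errs by more than $1/20$ with probability at least $\psi(B/m)/512$ for some $\mathbb P$.*

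*Proof* We call the elements of $\mathcal A$ addresses.

*Blocks.* Let $L$ be the least positive integer with $BL2^{L-1}\ge m$, and put $J=2^{L-1}$. Cut $W$ into at most $BJ$ blocks of at most $L$ consecutive integers. Assign each block to one of the indices $1,\dots,B$, with at most $J$ blocks per index. For $i\in W$, let $\underline i$ be the first element of its block and $j(i)$ the index of that block. Then $2^{i-\underline i}\le J$.

*Codes.* Take a binary matrix with rows indexed by $\mathcal A$ and with $\max W$ columns. Let $C_i$ be the span over $\mathbb F_2$ of its first $i$ columns, viewed as a set of functions on $\mathcal A$.

For a sequence of addresses, let $I$ be the set of its distinct values and $\nu=|I|$. Call the sequence *good* if $\nu\in W$ and the submatrix formed by the rows in $I$ and the first $\nu$ columns is invertible.

A uniformly random square binary matrix is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. By averaging, we can fix the matrix so that the sampled addresses are good with probability at least $1/8$.

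*The program.* A design is a triple $z=(i,u,v)$ with $i\in W$, $u\in C_i$ and $v\in C_{\underline i}$. It accepts the scenario $(a,y_0,\dots,y_B)$ when

$$
u(a)=y_0\quad\text{and}\quad v(a)=y_{j(i)} .
$$

Give the designs distinct costs $c_z\in[i,i+1)$. Add one design that is more costly than all others and accepts everything. Consider

$$
\min_{x\ge0,\ \sum_zx_z=1}\ \sum_zc_zx_z\qquad\text{subject to}\quad\sum_{z\text{ rejecting }\delta}x_z\le0\quad\text{for each }\delta\in S .
$$

Its unique solution is the vertex of the cheapest design that accepts the whole sample. Its risk is the probability that this design rejects a scenario. Representations of selection rules by linear programs also appear in [5].

*The prior.* Under $\mathbb P$, the address $a$ is uniform and $y_j=Y_j(a)$. The functions $Y_0,\dots,Y_B$ are drawn independently, as follows.

- $Y_0$ is uniform over all binary functions on $\mathcal A$.
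- For $j\ge1$, each block assigned to $j$ is selected with probability $1/(2J)$, and these selections are mutually exclusive. If the block starting at $\underline i$ is selected, $Y_j$ is uniform on $C_{\underline i}$.
- With the remaining probability, which is at least $1/2$, no block is selected for $j$, and $Y_j$ is uniform over all binary functions.

*Two explanations of the data.* Condition on a good address sequence and put $j=j(\nu)$. Let $H_1$ be the event that the block of $\nu$ is selected. Let $H_0$ be the event that no block is selected for $j$. Let $\mathcal E$ be the set of data values for which

$$
Y_0|_I\notin C_{\nu-1}|_I\qquad\text{and}\qquad Y_j|_I\in C_{\underline\nu}|_I .
$$

On $\mathcal E$, no design with $i<\nu$ is feasible, and exactly one design $(\nu,u,v)$ is feasible. That design is the solution.

The first condition has probability $1/2$, independently of $H_1$, and the second is implied by $H_1$. Hence $\Pr\{S\in\mathcal E,H_1\}=1/(4J)$.

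Fix $s\in\mathcal E$. The observed restriction of $Y_j$ has probability $2^{-\underline\nu}$ under $H_1$ and $2^{-\nu}$ under $H_0$. The other functions have the same law under both events. Thus

$$
\frac{\Pr\{S=s,H_0\}}{\Pr\{S=s,H_1\}}\ge\frac{2^{-\nu}/2}{2^{-\underline\nu}/(2J)}\ge1 .
$$

Given $s$ and $H_1$, we have $v=Y_j$ everywhere. The number of rejected addresses is then binomial with parameters $A-\nu$ and $1/2$. Given $s$ and $H_0$, it is binomial with parameters $A-\nu$ and $3/4$.

The two mean risks differ by at least $3/16$. By Chebyshev's inequality and $A\ge512$, each risk is within $1/32$ of its mean with probability at least $1/2$. The two resulting intervals are at distance at least $1/8>2/20$. By (8), the conditional failure probability is at least $1/(8J)$. Removing the conditioning gives $1/(64J)$.

*The size of $J$.* If $L=1$, then $J=1=\psi(B/m)$. Otherwise put $\omega=B/m<1$. Minimality of $L$ gives $1/J>(L-1)\omega/2\ge L\omega/4$. Also $1/\omega\le L2^{L-1}$, which gives $\ln(e/\omega)\le2L$. Hence $1/J\ge\psi(\omega)/8$, and the lemma follows. □

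We now choose the parameters in the three cases.

For (a) and (b), take $A=2^{\lfloor b/2\rfloor}$ and $B=\lceil b/2\rceil-1$. The hypotheses give $A\ge2n^2\ge512$ and $B\ge b/4$. In (a), take $W=\{1,\dots,n\}$.

In (b), let $W$ consist of the integers within $2\sqrt n$ of $n$. Then $W\subset[n/2,3n/2]$ and $m\le5\sqrt n$. Chebyshev's inequality gives $\Pr\{N\notin W\}\le1/4$. The expected number of pairs of equal addresses is $n^2/(2A)\le1/4$. So Lemma 2 applies.

For (c), take $B=1$ and $A=2^{b-2}$. Resampling one address changes $\nu$ by at most one, and does so with probability at most $2n/A$. The Efron–Stein inequality gives $\operatorname{Var}\nu\le n^2/A$.

Let $W$ consist of the integers in $[1,n]$ within $2n/\sqrt A$ of $\mathbb E\nu$. Then $\Pr\{\nu\in W\}\ge3/4$ and $m\le1+8n2^{-b/2}$. Thus $B/m\ge\frac19\min\{1,2^{b/2}/n\}$, and Lemma 2 completes the proof. □

### 6.4 Proof of Theorem 3

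Let $\mathbb Q=\mathbb R$ be the product of the context law and the uniform law on $\mathcal Y$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\ln|\mathcal Y|$. Moreover $\mathbb P\ge\gamma\mathbb R$, so $\chi^2(\mathbb R\|\mathbb P)\le1/\gamma$. The upper bound follows from (4) and case 3 of Proposition 1.

For the converse, let there be $A\ge4n^2$ contexts. The sampled contexts are distinct with probability at least $1/2$. As in Lemma 2, fix a binary $A\times n$ matrix whose sampled rows form an invertible matrix with probability at least $1/8$. Let $C$ be its column span. On this event, the rule returns the unique classifier in $C$ that agrees with the observed labels. Otherwise it returns any fixed classifier.

With probability $1/2$, draw a function $Y$ uniformly from $C$. Otherwise draw it uniformly from all binary functions. Under $\mathbb P$, the label is $Y(a)$, flipped with probability $\gamma/2$. Let $H_1$ and $H_0$ be the two cases, each intersected with the event that no training label is flipped. Each has probability $\frac12(1-\gamma/2)^n\ge\frac12e^{-\gamma n}$.

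When the sampled matrix is invertible, the observed labels are uniform under both events. Under $H_1$ the risk is $\gamma/2$. Under $H_0$ it is $\gamma/2+(1-\gamma)X/A$, where, given the data, $X$ is binomial with parameters $A-n$ and $1/2$. By symmetry of $X$, this is at least $\gamma/2+3/16$ with probability at least $1/2$.

Now (8) gives the lower bound $\frac18\cdot\frac12e^{-\gamma n}\cdot\frac12=e^{-\gamma n}/32$. □

### 6.5 Proof of Theorem 4

Put $K=\lfloor h/(36\epsilon^2)\rfloor\ge11$. A scenario consists of one toss of each of finitely many independent coins. The coins form groups $j=0,\dots,K-1$, and group $j$ has $2^j$ coins. Under $\mathbb Q$ all coins are fair.

The prior treats the groups independently. With probability $1/2$, a group contains one uniformly chosen *biased* coin, with mean $\frac12+3\epsilon$. Otherwise all its coins are fair. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le36\epsilon^2K\le h$. A decision is a coin, and the loss is the result of its toss.

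Let $\Lambda$ be the likelihood ratio of biased against fair for the $N$ observed tosses of a coin. Call a coin in group $j$ a *candidate* if $2^{j-2}\le\Lambda<2^{j-1}$. The rule chooses a candidate uniformly at random, or any fixed coin if there is none.

Fix a sample size $N\le N_0:=(K-4)\ln2/(36\epsilon^2)$. Let $p_j$ be the probability that a biased coin satisfies the condition for group $j$. For a biased coin,

$$
\Pr\{\Lambda<1/4\}\le1/4,\qquad\mathbb E\Lambda=(1+36\epsilon^2)^N\le2^{K-4}.
$$

Markov's inequality gives $\Pr\{\Lambda\ge2^{K-2}\}\le1/4$. Hence $1/2\le\sum_jp_j\le1$.

By a change of measure, a fair coin in group $j$ is a candidate with probability at most $2^{2-j}p_j$. Condition on group $j$ having a biased coin that is a candidate. The expected number of other candidates is at most $4$ among fair coins and at most $1$ among biased coins. By Jensen's inequality, the given coin is chosen with probability at least $1/6$. So the rule chooses a biased candidate with probability at least

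$$
\sum_j\frac{p_j}2\cdot\frac16\ge\frac1{24}.
$$

For a candidate in group $j$, the posterior odds of its being biased, against its group having no biased coin, are $2^{-j}\Lambda<1$. Given the data, a candidate is therefore at least as likely to be fair as biased. The two risks differ by $3\epsilon$, so by (8) every estimator fails with probability at least $1/24$.

This holds under the same prior for every $N\le N_0$. Since $\lfloor N_0\rfloor$ is at least an absolute constant times $h/\epsilon^4$, averaging over $N$ proves the theorem. □

## 7 Conclusions

The theory of risk and complexity derives two-sided risk assessments from the structure of the decision rule. We have shown that they can also be derived from two properties of the data, bounded relative entropy and amplifiability, and that they then hold for every rule. A Poisson sample size, noisy outcomes, or repetitions among the scenarios each provide amplification.

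The guarantees are quantitatively much weaker than those for non-degenerate programs. The lower bounds show that this loss is unavoidable, even for linear scenario programs. Three questions remain open: the factor $b$ in Theorem 2(c), the best dependence on the tolerance for fixed and Poisson sample sizes, and the computational cost of assessment on large scenario spaces.
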